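\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Otwo}{\mathrm O(2)}
\newcommand{\sN}{\mathsf N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bw}{\mathbf w}
\newcommand{\bt}{\mathbf t}
\newcommand{\bv}{\mathbf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CVP}{\mathrm{CVP}}
\newcommand{\BDD}{\mathrm{BDD}}

\title{Symmetry Discovery without a Dictionary:\\
Two-Body Tractability and Three-Body Equivalence to Lattice Decoding}
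\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The on-site rotations that preserve all $r$-body expectations of an $n$-qubit
state form a compact group, and any one candidate can be tested with
polynomially many measurements. We determine the cost of finding this group
when no list of candidates is supplied. For two-body probes, discovery takes
polynomial time on every state. For each fixed $r\ge3$, an efficient quantum
algorithm exists if and only if one exists for approximating the closest
lattice vector within a polynomial factor. Under an inverse-polynomial margin,
the equivalent problem is bounded-distance decoding, whose hardness underlies
learning with errors. This hardness already occurs for pure states of
constant-depth two-dimensional circuits whose only nontrivial on-site symmetry
is one spin flip. The obstruction is finite precision: given polynomially many
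digits of the same expectations, discovery takes classical polynomial time at
every fixed locality.
\end{abstract}

\section{Introduction}

A symmetry must be proposed before it can be tested. Chen \cite{Chen} shows
that the transformations invisible to an invariant probe span form the
stabilizer of a projected state. A basic example is the span of Pauli strings
of weight at most $r$ under on-site rotations. In that work a covariance matrix
estimates the Lie algebra of the invisible group, while its discrete elements
are selected from a supplied dictionary. The measurement cost is logarithmic in
the dictionary size, so even a fine net of all on-site rotations is
statistically affordable. Such a net is exponentially large. We ask whether the
dictionary can be dispensed with: can the invisible group, including its
disconnected components, be found in polynomial time?

The answer changes between two and three bodies. For $r\le2$ we give a
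polynomial-time algorithm with no assumption on the state. For $r\ge3$ the
problem is tractable exactly when approximate lattice decoding is. A three-body
correlation can impose an equation $\theta_i+\theta_j-\theta_k=\beta$ on the
axes of a spin flip, and measurement noise turns a system of such equations
into a noisy linear system modulo one. Conversely, these systems are the only
obstruction. The rest of the problem, including its nonabelian part, can be
solved efficiently even in the presence of noise.

The hard states are otherwise simple. They are prepared in constant depth on a
two-dimensional grid, a class of states that can be learned in polynomial time
\cite{LandauLiu}. Their symmetry group has order two, is separated from false
candidates by an inverse-polynomial margin, and can be computed quickly from
high-precision expectations. Nevertheless, finding it efficiently from copies
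of the state would solve worst-case lattice problems on which lattice
cryptography relies.

\subsection*{Related work}

The closest algorithmic work is that of B\"urgisser, Do\u{g}an, Makam, Walter
and Wigderson on torus actions. They decide orbit equality in polynomial time
\cite{BDMWW1} and relate approximate orbit distance to the closest vector
problem in both directions \cite{BDMWW2}. The passage from phases to a
projection of the integer lattice, used in Section~\ref{sec:upper}, is theirs.
Their model has exactly specified vectors and weights written in binary, and
they pose the extension beyond tori as a challenge. Our upper bound treats
$\SO^n$, whose stabilizers mix continuous factors with exponentially large
finite groups. Our lower bound uses weights with at most three nonzero entries,
each $\pm1$, and needs only inverse-polynomial resolution.

Efficient algorithms for the state hidden subgroup problem cover abelian groups
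\cite{BGW,HEC}, normal cores \cite{HS}, and certain nilpotent groups \cite{ELS}.
Local-unitary equivalence of exactly specified graph states is decidable in
polynomial time \cite{Zhang}. Hardness results for state isomorphism and
mixed-state hidden subgroups \cite{GJMM} concern the full state, whereas the
symmetry here is determined by few-body marginals. The idea that a hidden
reflection can encode a lattice vector goes back to Regev's reduction to the
dihedral coset problem \cite{Regev04}. Gheorghiu \cite{Gheorghiu} obtains
cryptographic hardness of a different property, entanglement entropy, for
constant-depth two-dimensional states.

The proofs use the tower-of-groups method \cite{Babai79,FHL}. The conversion of
an orbit solver into a symmetry sampler adapts the rerandomization and noise
smoothing of the protocols in \cite{GMW,GG}.

\section{Setting and classification of discovery problems}

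Fix $r$ and let $n\ge2$. The letters $C,c$ denote positive constants that
depend only on $r$ and may change between occurrences. Products of single-qubit
unitaries act on states through $G=\SO^n$, with identity $I$ and bi-invariant
metric $\dist(g,g')=\max_i\|g_i-g_i'\|$. Matrix norms are operator norms, and
vector norms are Euclidean unless indicated.

The probes are the $m$ Pauli strings of weight between $1$ and $r$. For a state
$\rho$, put
\[
\sigma=m^{-1/2}\bigl(\operatorname{Tr}P\rho\bigr)_P\in
\mathcal V=\bigoplus_{1\le|S|\le r}(\R^3)^{\otimes S},
\qquad H=\{g\in G:g\sigma=\sigma\}.
\]
Then $\|\sigma\|\le1$, the observable discrepancy of \cite{Chen} is
$\|g\sigma-\sigma\|^2$, and $H$ is the invisible group. The action is
orthogonal, and $\|gx-g'x\|\le r\dist(g,g')\|x\|$. We say that $\sigma$ has
\emph{margin} $\kappa\in(0,1]$ if
\begin{equation}\label{eq:margin}
\|g\sigma-\sigma\|\ge\kappa\dist(g,H)\qquad\text{for all }g\in G.
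\end{equation}
Every fixed vector has some positive margin, because its orbit is an embedded
copy of the compact manifold $G/H$.

Finite data cannot distinguish an exact symmetry from an arbitrarily weak
violation. A formulation valid for all states should therefore require that all
of $H$ is represented and that the output is nearly invisible.

\begin{definition}[Dictionary-free discovery]\label{def:disc}
An algorithm \emph{discovers $H$ at tolerance} $\eta\in(0,1/2]$ if its output
$\widehat g\in G$ can be coupled to a random $z\in G$ such that $zh$ has the
same law as $z$ for every $h\in H$, and
\[
\Pr\bigl[\dist(\widehat g,z)\le\eta\ \text{ and }\
\|z\sigma-\sigma\|\le\eta\bigr]\ge1-\eta .
\]
It is \emph{efficient} if it does so for every $\rho$, from copies of $\rho$,
in time $\operatorname{poly}(n,1/\eta)$. It is \emph{efficient under a margin}
if, given $\kappa$, it does so for all states of margin $\kappa$ in time
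$\operatorname{poly}(n,1/\eta,1/\kappa)$.
\end{definition}

Under a margin this amounts to Haar sampling from $H$. Write $z=ah$, where $a$
is a measurably chosen point of $zH$ nearest to $I$. Then $h$ is Haar
distributed, and $\dist(\widehat g,h)\le2\eta/\kappa$ with probability at least
$1-\eta$.

For a rational lattice $\cL$, let $\lambda_1(\cL)$ be its shortest nonzero
length. Let $\Gamma\ge2$ be a nondecreasing function of the rank. Given a
target $\bt$, the problem $\CVP_\Gamma$ asks for a lattice vector within
$\Gamma\dist(\bt,\cL)$ of $\bt$. Bounded-distance decoding, $\BDD_\Gamma$, asks
for the closest vector under the promise $\dist(\bt,\cL)<\lambda_1(\cL)/\Gamma$.

\begin{theorem}[Complexity of on-site symmetry discovery]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For $r\le2$ there is an efficient discovery algorithm that uses
single-qubit Pauli measurements and classical computation.
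\item[(b)] For each $r\ge3$, an efficient quantum discovery algorithm exists if
and only if $\CVP_\Gamma$ is solvable in quantum polynomial time for some
polynomial $\Gamma$.
\item[(c)] For each $r\ge3$, a quantum discovery algorithm that is efficient
under a margin exists if and only if $\BDD_\Gamma$ is solvable in quantum
polynomial time for some polynomial $\Gamma$. The ``only if'' direction needs
correctness only on pure states, prepared by constant-depth circuits of
bounded-range gates on a two-dimensional grid, for which $H$ has order two and
equals the stabilizer of the full state in $G$.
\item[(d)] For each $r$, given $\sigma$ to $\operatorname{poly}(n,\log(1/\eta))$
bits, a randomized classical algorithm discovers $H$ in time
$\operatorname{poly}(n,\log(1/\eta))$.
\end{enumerate}
\end{theorem}

Up to polynomial changes of the factor, $\BDD$ is equivalent to the gap and
unique shortest vector problems \cite{LM}. Learning with errors \cite{Regev09}
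is an average-case form of it. Parts (a) and (d) and the upper bounds in (b)
and (c) are proved in Sections~\ref{sec:frames} and~\ref{sec:upper}. The
converses are proved in Section~\ref{sec:lower}.

\section{Reduction from rotations to axial and finite groups}\label{sec:frames}

The algorithm is built on an orbit problem. Let $x,y\in\mathcal V$ be rational
vectors of norm at most two. An \emph{$\eps$-alignment} is an element $g\in G$
with $\|gx-y\|\le\eps$. For this problem, polynomial time means polynomial in
$n$, $\log(1/\eps)$, and the input length. A \emph{change of frame} replaces
$x,y,g$ by $bx,\ a^{-1}y,\ a^{-1}gb^{-1}$ with $a,b\in G$.

Let $Z(\theta)$ be the rotation by $2\pi\theta$ about the third axis, and put
$J=\operatorname{diag}(1,-1,-1)$ and $\bw=(1,-i,0)$. Then
$Z(\theta)\bw=e^{2\pi i\theta}\bw$ and $J\bw=\overline\bw$. The elements
$Z(\theta)$ and the \emph{flips} $Z(\theta)J$ form $\Otwo$. Every proper closed
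subgroup of $\SO$ lies in a conjugate of $\Otwo$, of the octahedral group
$S_4$, or of the icosahedral group $A_5$. The aim of this section is to confine
each site to one of these groups without multiplying errors from site to site.

\subsection{Anchors and ties in one block}

\begin{lemma}[Recovery of an axis]\label{lem:axis}
Let $w,w'\in\SO$ with $w\ne I$. All $f\in\SO$ with $\|fwf^{-1}-w'\|\le\zeta$
lie within $3\zeta/\|w-I\|$ of a single set $a\Otwo b$.
\end{lemma}

\begin{proof}
If $f_0,f$ are two such elements, then $k=f_0^{-1}f$ satisfies
$\|wk-kw\|\le2\zeta$. For a unit axis $v$ of $w$, this gives
$\|(w-I)kv\|\le2\zeta$. The map $w-I$ multiplies lengths in $v^\perp$ by
$\|w-I\|$, so $kv$ is within $2\zeta/\|w-I\|$ of the line $\R v$. A rotation at
most $\sqrt2$ times that far from $I$ moves $kv$ onto the line, whose
stabilizer is a conjugate of $\Otwo$.
\end{proof}

Write $\eps=t^4$. For each block $S$ let
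$\cR_S=\{f\in\SO^S:\|fx_S-y_S\|\le t^4\}$.

\begin{definition}[Anchors and ties]
A site $i$ is \emph{anchored in $S$} if there are $a,b\in\SO$ and
$\sN_i\in\{\Otwo,S_4,A_5\}$ with $\dist(f_i,a\sN_ib)<t$ for all $f\in\cR_S$.
Distinct sites $i,j$ are \emph{tied in $S$} if there are $a,b\in\SO$ with
$\|f_j-af_ib\|<t^2$ for all $f\in\cR_S$. For each ordered tied pair we fix one
such \emph{witness} $(a,b)$, arbitrarily.
\end{definition}

The next lemma says that anchors and ties account for every constraint that a
block imposes.

\begin{lemma}[Local completeness]\label{lem:local}
Let $0<t\le\tau\le1$ and $g\in\cR_S$. Suppose $g'\in\SO^S$ agrees with $g$ at
every site anchored in $S$, and $\|g'_j-ag'_ib\|\le\tau$ for every tie in $S$
with its witness. Then $\|g'x_S-y_S\|\le C\tau^c$.
\end{lemma}

\begin{proof}
Let $\omega(\tau)\le4$ be the supremum of $\|g'x_S-y_S\|$ over all
$x_S,y_S,t,g,g'$ and witnesses satisfying the hypotheses. By the
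Tarski--Seidenberg theorem, $\omega$ is semialgebraic. A bounded semialgebraic
function on $(0,1]$ that tends to zero at the origin is $O(\tau^c)$ \cite{BCR}.
It therefore suffices to prove $\omega(\tau)\to0$.

Take any sequence of such data with $\tau\to0$. Along a subsequence, the sets
of anchors and ties are constant, the witnesses converge, and $x_S\to x^*$,
$g\to g^*$, $g'\to g^*k$. Then $y_S\to g^*x^*$. We must show that $k$ lies in
the stabilizer $K$ of $x^*$.

The nearest-point retraction onto the orbit of $x^*$ is equivariant and
Lipschitz on a small tubular neighborhood. It sends $x_S$ to $\beta x^*$ and
$y_S$ to $\alpha x^*$, where we may take $\beta\to I$. Applying it to $fx_S$
and using the positive margin of $x^*$ gives
\begin{equation}\label{eq:slice}
\dist(\alpha^{-1}f\beta,K)=O(t^4)\qquad\text{uniformly for }f\in\cR_S .
\end{equation}
If $K$ does not project onto $\SO$ at site $i$, then \eqref{eq:slice} makes $i$
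anchored far along the sequence, and so $k_i=I$.

At each remaining site, exactly one simple ideal of the Lie algebra of $K$ maps
isomorphically onto $\mathfrak{so}(3)$. Conversely, a simple ideal maps
isomorphically wherever its image is nonzero. The supports of the simple ideals
thus partition the remaining sites. Automorphisms of $\mathfrak{so}(3)$ are
inner, so the ideal with support $T$ integrates to a subgroup
\[
\Delta_T=\{(c_ihc_i^{-1})_{i\in T}:h\in\SO\}\le K
\]
that is trivial outside $T$. Conjugation preserves supports, so $K$ normalizes
$\Delta_T$. As $\SO$ has trivial center, the projection of $K$ to $T$ equals
$\Delta_T$.

By \eqref{eq:slice}, any distinct $i,j\in T$ are therefore tied, with a
possible witness $(a^\circ,b^\circ)$ satisfying $b^\circ\to c_ic_j^{-1}$. Let
$(a,b)\to(a^*,b^*)$ be the witness that was actually fixed. Both $g^*$ and
$g^*k$ satisfy the limiting tie exactly, so $k_j=(b^*)^{-1}k_ib^*$. If $T$
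contains an anchored site, it follows that $k$ is trivial on $T$.

Suppose instead that $T$ has no anchored site. Comparing the two witnesses
gives
\[
\|f_i\,b(b^\circ)^{-1}f_i^{-1}-a^{-1}a^\circ\|<2t^2
\qquad\text{for all }f\in\cR_S .
\]
If $b^*\ne c_ic_j^{-1}$, Lemma~\ref{lem:axis} would confine $f_i$ to within
$O(t^2)<t$ of a set $a'\Otwo b'$, and $i$ would be anchored. Hence
$b^*=c_ic_j^{-1}$, which says that $k|_T\in\Delta_T$. In all cases
$k\in\prod_T\Delta_T\le K$.
\end{proof}

\subsection{Global choice of frames}

\begin{proposition}[Reduction of the candidate group]\label{prop:frames}
Let $\eps\le(4n)^{-4}$. In polynomial time one can compute a change of frame
and a group $\sN=\prod_i\sN_i$, with $\sN_i\in\{\Otwo,S_4,A_5,\{I\}\}$, such
that the following holds with $\eps_1=n^C\eps^c$. In the new frame, each
$\eps$-alignment $g$ has a \emph{rounding} $\overline g\in\sN$ that is an
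$\eps_1$-alignment and satisfies $\|\overline g_i-g_i\|\le\eps_1$ whenever
$\sN_i\ne\{I\}$.
\end{proposition}

\begin{proof}
Anchors and ties are described by first-order real formulas of bounded size and
degree. They can be decided in polynomial time, and a nonempty open set so
described contains a rational point computable in polynomial time \cite{BPR}.
Since $\cR_S$ is compact, the witness conditions are open. Parametrizing
rotations by nonzero quaternions gives rational witnesses.

Join two sites if they are tied in some block. Choose a rooted spanning tree in
each component and compose witnesses along it. After the resulting change of
frame, under which anchors and ties transform covariantly, every
$\eps$-alignment satisfies $\|g_j-g_o\|\le(n-1)t^2$, where $o$ is the root of
the component of $j$. Each witness $(a,b)$ in that component then satisfies
\begin{equation}\label{eq:hol}
\|g_obg_o^{-1}-a^{-1}\|=\|ag_ob-g_o\|<2nt^2 .
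\end{equation}

Call a component \emph{free} if none of its sites is anchored in any block and
all its witnesses have $\|b-I\|\le t$. In any other component, an anchor, or
Lemma~\ref{lem:axis} applied to \eqref{eq:hol}, confines $g_o$ to distance less
than $6nt$ from a set $a'\sN_ob'$ that does not depend on $g$. Rational $a',b'$
are again computable in bounded dimension. A further change of frame, constant
on the component, puts each of its $g_j$ within $7nt$ of $\sN_j:=\sN_o$.

On free components put $\sN_j=\{I\}$. There \eqref{eq:hol} gives
$\|a-I\|\le t+2nt^2$, so $\|I-ab\|\le4nt$. Let $g'$ equal $I$ on the free
components and $g$ elsewhere. It satisfies Lemma~\ref{lem:local} in every block
with $\tau=4nt$. There are at most $n^r$ blocks, so
$\|g'x-y\|\le Cn^r(4nt)^c$. Let $\overline g$ be a nearest element of $\sN$ to
$g'$. This changes $g'x$ by at most $14rnt$.
\end{proof}

\section{Discovery from lattice decoding}\label{sec:upper}

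The group $\sN$ is a torus extended by a finite group that may be exponentially
large. A lattice oracle handles one component of $\sN$ at a time, so the main
task is to select the component.

\subsection{Approximate orbits of a finite group on a torus}

We use the following standard form of the tower-of-groups method
\cite{Babai79,FHL}.

\begin{lemma}[Tower of actions]\label{lem:tower}
Let a permutation group $E$, given by generators, act on sets $X_0,\dots,X_l$,
where $X_0$ is a point. Suppose there are equivariant maps $X_j\to X_{j-1}$
with fibers of polynomial size, and that the actions, maps, and equality tests
take polynomial time. For $\xi,\xi'\in X_l$, the coset $\{f\in E:f\xi=\xi'\}$
can be computed in time polynomial in $l$ and the input size.
\end{lemma}

\begin{proof}
Suppose the images of $\xi$ and $\xi'$ in $X_{j-1}$ have been matched. The
stabilizer of that image moves the image of $\xi$ in $X_j$ inside one fiber.
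Enumerating this orbit matches the images in $X_j$, if possible, and gives
Schreier generators for the next stabilizer. Sifting keeps the number of
generators polynomial.
\end{proof}

A \emph{decoder of radius $s$} for a lattice $\Lambda$ with
$\lambda_1(\Lambda)>2s$ returns the closest lattice vector to any target within
distance $s$ of $\Lambda$. Write $|v|_\Lambda=\dist(v,\Lambda)$. Running the
decoder and checking its answer decides whether $|v|_\Lambda\le\zeta$, for any
$\zeta\le s$.

\begin{proposition}[Selection of a component]\label{prop:finite}
Let $E$ permute a set $\Omega$ of size at most $k$, with orbits of size at most
a constant $B$, and put $D=B!$. Let $W\subseteq\R^\Omega$ be an $E$-invariant
rational subspace, and let $\Lambda$ be the orthogonal projection of
$\Z^\Omega$ to $W^\perp$. Suppose $b,b'\in W^\perp$ satisfy
$|fb-b'|_\Lambda\le\delta$ for some $f\in E$. With a decoder of radius
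$s\ge18kD^2\delta$, one can find in polynomial time $f'\in E$ with
$|f'b-b'|_\Lambda\le3kD\delta$.
\end{proposition}

\begin{proof}
We first solve the problem after multiplication by $D$. The remaining torsion
ambiguity will then be an exact finite problem.

Let $\Omega_1,\dots,\Omega_l$ be the orbits, let $K_j\trianglelefteq E$ be the
kernel of the action on $\Omega_j$, and let $p_j$ be the average over $K_j$
acting on $\R^\Omega$. Any product of the $p_j$ is the average over a normal
subgroup. It therefore commutes with $E$, preserves $W$ and $W^\perp$, and has
entries in $D^{-1}\Z$ that can be read from the orbits of that subgroup. The
orthogonal projectors
\[
\pi_j=p_j\prod_{i<j}(1-p_i)
\]
sum to the identity, because $p_j=1$ on $\R^{\Omega_j}$. Each $D\pi_j$ is an
integer matrix preserving $W$ and $W^\perp$, and hence preserves $\Lambda$.

Put $v_j=D\pi_jb$ and $v_j'=D\pi_jb'$, so that $|fv_j-v'_j|_\Lambda\le D\delta$.
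The group acts on $v_j$ through $E/K_j$, which has order at most $D$. By
enumeration, find $f_j$ with $|f_jv_j-v_j'|_\Lambda\le D\delta$. Let
$E_j\supseteq K_j$ be generated by all $h$ with $|hv_j-v_j|_\Lambda\le2D\delta$.
Then $f\in f_jE_j$. Every element of $E_j/K_j$ is a product of at most $D$
generators, so $|hv_j-v_j'|_\Lambda\le3D^2\delta$ for all $h\in f_jE_j$.

Lemma~\ref{lem:tower}, applied to products of the coset spaces $E/E_j$,
computes $\bigcap_jf_jE_j=f_0E'$. Replace $b'$ by $f_0^{-1}b'$ and $f$ by
$f_0^{-1}f$. Now $f\in E'$, and summing over $j$ gives
\[
|D(hb-b')|_\Lambda\le\zeta:=3kD^2\delta\qquad\text{for every }h\in E'.
\]

Let $\ell_h\in\Lambda$ be the closest vector to $D(hb-b')$, which the decoder
computes. Then $c_h=\ell_h-\ell_I$ is within $2\zeta$ of $D(hb-b)$. The lattice
vector $c_{hh'}-hc_{h'}-c_h$ has norm at most $6\zeta\le s$ and so vanishes.
Consequently
\[
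h*v=hv+c_h
\]
is an exact action of $E'$ on $\Lambda/D\Lambda$. The equation $h*0=-\ell_I$
holds precisely when $\ell_h\in D\Lambda$. It holds for $h=f$, because
$D(fb-b')$ is within $D\delta$ of $D\Lambda$. Any solution $h$ has
$|hb-b'|_\Lambda\le\zeta/D$.

To find a solution, let $\Lambda_j$ be the sum of $D\Lambda$ and the projection
of $\Z^{\Omega_{j+1}\cup\dots\cup\Omega_l}$. These lattices are $E$-invariant,
with $\Lambda_0=\Lambda$, $\Lambda_l=D\Lambda$, and
$[\Lambda_{j-1}:\Lambda_j]\le D^B$. Lemma~\ref{lem:tower} applies to
$X_j=\Lambda/\Lambda_j$ and gives $h$. Return $f'=f_0h$.
\end{proof}

\subsection{Alignment with a lattice oracle}

In the next statement, $\Gamma$ denotes the oracle's factor at rank $Cn^r$.

\begin{theorem}[Robust alignment]\label{thm:align}
If an $\eps$-alignment exists, then an $\eta$-alignment can be computed in
polynomial time in each of the following cases.
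\begin{enumerate}
\item[(i)] $r\le2$ and $\eps\le(\eta/n)^C$.
\item[(ii)] A $\CVP_\Gamma$ oracle is available and
$\eps\le(\eta/(n\Gamma))^C$.
\item[(iii)] A $\BDD_\Gamma$ oracle is available,
$\eps\le(\eta\kappa/(n\Gamma))^C$, and there are $u\in G$ and $\sigma$ of
margin $\kappa$ with $\|x-\sigma\|\le\eps/2$ and $\|y-u\sigma\|\le\eps/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa=1$ in cases (i) and (ii), and apply Proposition~\ref{prop:frames}.
By increasing $C$ we can make $\eps_1$ smaller than any required fixed power of
$\eta\kappa/(n\Gamma)$, with $\Gamma=2$ in case (i). We use this freely.

\emph{Coordinates.} If $\sN_i=\Otwo$, let $F_i=\{I,J\}$ and take the unit
vectors $\bw/\sqrt2$, $\overline\bw/\sqrt2$, $\pm(0,0,1)$ at site $i$.
Otherwise let $F_i=\sN_i$ and take all $F_i$-images of the standard basis. Let
$\Omega$ consist of the tensor products of these vectors in all blocks, indexed
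by their factors, and put $k=|\Omega|=O(n^r)$. The coordinates
$x_\omega=\langle\omega,x\rangle$, linear in $x$, satisfy
$\max_\omega|x_\omega|\le\|x\|\le\sqrt k\max_\omega|x_\omega|$.

The group $F=\prod_iF_i$ permutes $\Omega$ with orbits of size at most $60^r$.
Each element of $\sN$ is $Z(\theta)f$, with $f\in F$ and one angle for each
$\Otwo$ site. It acts by
\[
(Z(\theta)fx)_\omega=e^{2\pi i(A\theta)_\omega}\,x_{f^{-1}\omega}.
\]
Each row of $A$ has at most $r$ nonzero entries, all $\pm1$, and $F$ maps each
column of $A$ to plus or minus itself. Write $\overline g=Z(\theta)f$ for the
rounding of an $\eps$-alignment.

\emph{Moduli.} Cluster the numbers $|x_\omega|,|y_\omega|$ by linking values
that differ by at most $\eps_1$. Each cluster has diameter at most $2k\eps_1$.
The clusters define two colorings of $\Omega$, one from $x$ and one from $y$,
and $f$ carries the first to the second. Restricting colorings to successive
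orbits, Lemma~\ref{lem:tower} computes the coset $f_0E$ of all elements of $F$
that do so. After replacing $y$ by $f_0^{-1}y$, the colorings agree and
$f\in E$.

Put $\mu=\eta\kappa/(C_0k)$ for a large constant $C_0$. Remove from $\Omega$,
and from the rows of $A$, every color whose cluster contains a value below
$\mu$. Removed coordinates have modulus at most $2\mu$. The remaining set is
$E$-invariant, and its coordinates have modulus at least $\mu$.

\emph{Phases.} Let $b,b'\in\R^\Omega$ be the arguments of the remaining
coordinates of $x,y$, divided by $2\pi$ and rounded to rationals within
$\eps_1$. With $W_0=\operatorname{im}A$,
\begin{equation}\label{eq:phase}
\dist(fb-b',\,W_0+\Z^\Omega)\le\delta:=k\eps_1/\mu .
\end{equation}
Conversely, suppose we find $f'\in E$ and $\theta'$ with
\begin{equation}\label{eq:goal}
\dist(A\theta'+f'b-b',\,\Z^\Omega)\le\mu .
\end{equation}
Then every coordinate of $Z(\theta')f'x-y$, removed or not, has modulus at most
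$14\mu$. A close rational approximation of $Z(\theta')f'$ is thus an
$\eta$-alignment.

Let $\Lambda_0$ be the projection of $\Z^\Omega$ to $W_0^\perp$. Suppose it has
a decoder whose radius is at least a fixed power of $\eta\kappa/(n\Gamma)$.
Then \eqref{eq:phase} and Proposition~\ref{prop:finite}, applied to the
projections of $b,b'$, give $f'$. One more decoding and integer linear algebra
give $\theta'$ satisfying \eqref{eq:goal}. We construct such a decoder in cases
(i) and (iii), and enlarge $W_0$ first in case (ii).

\emph{Case (i).} Regard the rows of $A$ with two nonzero entries as edges
between sites, and choose a rooted spanning forest. Subtracting forest rows,
with integer coefficients of modulus at most two, reduces each other row $a$ to
$k_a$ times the coordinate vector of a root, where $|k_a|\le2$. If $k_a=0$,
this is a linear relation among the rows. In each tree having rows with
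$k_a\ne0$, fix one of them and cancel each of the others against it. The forest
rows and the fixed rows are independent, so these relations form a basis of
$W_0^\perp$. They are integer vectors with entries of modulus at most $8$.

These vectors have integer inner products with $\Lambda_0$. Hence
$\lambda_1(\Lambda_0)\ge1/(8\sqrt k)$, and rounding their inner products with
the target is a decoder of radius $1/(20\sqrt k)$.

\emph{Case (ii).} A $\CVP_\Gamma$ oracle also finds a nonzero lattice vector of
length at most $\Gamma\lambda_1$ \cite{GMSS}. Put $s_0=\mu/(k\Gamma^2)$. Start
from $W=W_0$, and let $\Lambda$ be the projection of $\Z^\Omega$ to $W^\perp$.
While the vector $v\in\Lambda$ found in this way has length at most
$\Gamma s_0$, replace $W$ by $W+\operatorname{span}(Ev)$.

A basis of the added space, consisting of translates of $v$, is found by closing
under the generators of $E$. Rounding coefficients in this basis costs at most
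$\Gamma s_0/2$ for each added dimension. Every point of the final $W$ is
therefore within $k\Gamma s_0/2$ of $W_0+\Z^\Omega$. Since $\|v\|\le1$, the
covolume of $W\cap\Z^\Omega$ never increases. Its square is a common
denominator for the projector onto $W$, so bit lengths stay polynomial.

At termination $W$ is $E$-invariant and $\lambda_1(\Lambda)>s_0$, with
$\lambda_1(\{0\})=\infty$. The oracle is then a decoder of radius
$s_0/(2\Gamma)$. Proposition~\ref{prop:finite} gives $f'$ with
\[
\dist(f'b-b',\,W_0+\Z^\Omega)\le3kD\delta+k\Gamma s_0/2\le\mu/\Gamma .
\]
A final oracle call on $\Lambda_0$ yields \eqref{eq:goal}.

\emph{Case (iii).} We show that $\lambda_1(\Lambda_0)>\mu$, so that the oracle
is a decoder of radius $\mu/(2\Gamma)$. Changes of frame conjugate $H$ and
preserve the margin.

If the claim fails, some $v\in\Lambda_0$ has $\mu/2\le\|v\|\le\mu$. Choose
$\phi$ with $A\phi\equiv v$ modulo $\Z^\Omega$. Then $Z(\phi)$ moves $\sigma$
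by at most $15\mu\sqrt k$. By \eqref{eq:margin} it is within $15/C_0$ of some
$h\in H$. Both $u$ and $uh$ are $\eps$-alignments. The element
$h'=\overline u^{\,-1}\,\overline{uh}\in\sN$ therefore satisfies
\[
\|h'x-x\|\le2\eps_1,\qquad \dist(h',Z(\phi))\le16/C_0 ,
\]
where we use that $h'$ and $Z(\phi)$ are both trivial at sites with
$\sN_i=\{I\}$. For large $C_0$ this forces $h'=Z(\phi+\xi)$ with
$\|A\xi\|_\infty\le1/4$. Each coordinate of $v+A\xi$ is within $\eps_1/\mu$ of
an integer and has modulus less than $1/2$. Hence $\|v+A\xi\|\le\delta$. As
$v\perp A\xi$, we get $\|v\|\le\delta<\mu/2$, a contradiction.
\end{proof}

\subsection{From alignment to the whole invisible group}

An alignment algorithm that sees only $u\sigma$ cannot distinguish $u$ from
$uh$ for $h\in H$. Adding noise extends this observation to estimated data.

\begin{proof}[Proof of Theorem~\ref{thm:main}, algorithmic statements]
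Take $\eps\le\eta/2$ from Theorem~\ref{thm:align} with target accuracy
$\eta/2$, and put $\nu=(\eps/8)\sqrt{\eta/m}$. Measuring each probe
$\operatorname{poly}(m,1/\eps)$ times gives $x$ with
$\|x-\sigma\|\le\eta\nu/2$, except with probability $\eta/4$. Let
$\mathcal A(x,y)$ round $y$ to a fixed grid, with error at most $\eps/4$, and
run the alignment algorithm. It returns $I$ if that algorithm fails or exceeds
its time bound. Draw a Haar element $u\in G$ and a Gaussian vector $\xi$ of
covariance $\nu^2\mathrm{Id}$, and output
\[
\widehat g=\mathcal A(x,ux+\xi)^{-1}u .
\]

Compare this with $z=\mathcal A(x,u\sigma+\xi)^{-1}u$. Replacing $u$ by $uh$
preserves its law and leaves $u\sigma$ unchanged, so $zh$ has the same law as
$z$. Given $x$ and $u$, the two Gaussian inputs have total variation distance
at most $\|x-\sigma\|/(2\nu)\le\eta/4$. They can be coupled to agree outside an
event of that probability. By Markov's inequality, $\|\xi\|\le\eps/4$ except
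with probability $\eta/4$. Theorem~\ref{thm:align} then applies to the input
defining $z$, and gives $\|z\sigma-\sigma\|\le\eta/2+\eps\le\eta$.

The remaining failure budget $\eta/4$ covers finite precision and oracle
errors. With $\operatorname{poly}(n,\log(1/\eps))$ bits of $u$ and $\xi$, the
grid point is correct with the required probability and the output is accurate
to $\eta$. A bounded-error lattice algorithm is amplified by repetition,
keeping the nearest valid answer.

Cases (i), (ii), and (iii) give (a) and the ``if'' directions of (b) and (c).
For (d), take $x$ from the supplied digits and use case (ii) with Babai's
algorithm, which solves $\CVP_\Gamma$ in polynomial time for
$\Gamma=2^{\mathrm{rank}}$ \cite{LLL,Babai86}. Then
$\log(1/\eps)=\operatorname{poly}(n,\log(1/\eta))$.
\end{proof}

Solving the lattice instances by exhaustive search shows that polynomially many
copies always suffice. The lower bounds that follow concern computation.

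\section{Lattice decoding from three-body discovery}\label{sec:lower}

Let $r\ge3$. A \emph{phase system} has variables in $\R/\Z$ and $N\ge2$
equations of the form $\theta_a+\theta_b-\theta_c=\beta_e$, with
$\beta\in\R^N$. Variables may repeat within an equation. We require every
variable to occur, and the equations to connect all variables. The
\emph{residual} of an assignment is its largest error modulo one. The
\emph{homogeneous} system has $\beta=0$.

\subsection{Phase systems in constant-depth states}

\begin{proposition}[Realization of a phase system]\label{prop:state}
For every phase system one can construct a constant-depth circuit of
bounded-range gates, on a square grid with at most six qubits per cell,
preparing a state $\psi_\beta$ on $n=O(N^2)$ qubits. Each qubit belongs to one
variable, so an assignment $\theta$ defines elements $Z(\theta)$ and
$Z(\theta)J$ of $G$. The following hold.
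\begin{enumerate}
\item[(a)] $\|\psi_\beta-\psi_{\beta'}\|\le\pi N\|\beta-\beta'\|_\infty$.
\item[(b)] The state is fixed by $Z(\theta)$ if $\theta$ solves the homogeneous
system, and by $Z(\theta)J$ if $\theta$ solves the given system.
\item[(c)] If $\|g\sigma-\sigma\|=\delta$, then $g$ is within $n^C\delta$ of
some $Z(\theta)$ or $Z(\theta)J$, where $\theta$ has residual at most
$n^C\delta$ in the homogeneous or the given system, respectively.
\end{enumerate}
\end{proposition}

\begin{proof}
The state $\chi_\beta=(|001\rangle+e^{i\pi\beta}|110\rangle)/\sqrt2$ has
maximally mixed one-qubit marginals. Its only two-body correlations are those
along the third axis, and its three-body tensor is
\[
T_\beta=\operatorname{Re}\bigl(e^{i\pi\beta}\,
\bw\otimes\bw\otimes\overline\bw\bigr).
\]
A triple of rotations fixing $T_\beta$ preserves the plane spanned by
$\bw,\overline\bw$ at each site, and so lies in $\Otwo^3$. Evaluating the
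action on the two monomials shows that the stabilizer consists of
\begin{equation}\label{eq:ghz}
\bigl(Z(\theta_j)\bigr)_{j\le3}\text{ with }\theta_1+\theta_2-\theta_3=0,
\qquad
\bigl(Z(\theta_j)J\bigr)_{j\le3}\text{ with }\theta_1+\theta_2-\theta_3=\beta .
\end{equation}
These elements fix the state $\chi_\beta$. The tensors $T_\beta$ lie in one
orbit, so they have a common constant margin.

Give each variable a row of the grid, containing a horizontal path of
\emph{nodes}. Give each equation three adjacent columns, one for each
occurrence. In each column run a separate vertical path from the top to the row
of the occurring variable, and join its last node to the horizontal node in
that cell. Paths that merely cross have distinct nodes. Each variable thus owns
a tree of nodes.

Prepare a singlet on every edge, with one qubit at each endpoint. For each
equation prepare $\chi_{\beta_e}$, with one qubit at the top node of each of
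its columns. Call these states the \emph{factors}. Each node holds at most
three qubits, and two factors share at most one node. Number the qubits of each
node so that the first belongs to a singlet. At each node apply
$\exp(-i\pi\,\mathrm{SWAP}/4)$ to qubits $1,2$ and then to qubits $2,3$, where
present. This defines $\psi_\beta$, and (a) is immediate. A rotation that is
constant on each variable commutes with these gates and fixes the singlets, so
\eqref{eq:ghz} gives (b).

One such gate conjugates a Pauli operator $P_1$ to $(P_1+P_2)/2$ plus terms of
weight two. The circuit $U$ at a node therefore satisfies
\[
U^\dagger P_aU=\sum_bc_{ab}P_b+(\text{terms of weight at least two}).
\]
Here $c_{a1}\ge1/4$ for every $a$, and $c_{ab}\ge1/4$ for every $b$ when $a$ is
the last qubit of the node. Take a factor with qubits $b_j$, and choose one
output qubit $a_j$ at each of its nodes. Any other input qubit at those nodes
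is maximally mixed and is the only qubit of its own factor there. Terms acting
on it have zero expectation. The correlation tensor of the qubits $a_j$ is
therefore $\prod_jc_{a_jb_j}$ times that of the factor.

It follows that the qubits of each variable are connected by pairs whose
correlation matrix is $-\gamma\,\mathrm{Id}$ with $\gamma\ge1/16$. For such a
pair $\|g_a-g_{a'}\|\le16\sqrt m\,\delta$. Thus $g$ is constant on each
variable up to $16n\sqrt m\,\delta$. For each equation, the last qubits of its
three top nodes have tensor $\gamma T_{\beta_e}$ with $\gamma\ge1/64$. Their
rotations are within $O(\sqrt m\,\delta)$ of the group \eqref{eq:ghz}. The two
components of $\Otwo$ are at distance two. If $n\sqrt m\,\delta$ is below a
small constant, connectedness forces the same component at every variable,
which proves (c). Otherwise (c) holds trivially for large $C$.
\end{proof}

\subsection{Lattices in phase systems}

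A discovery algorithm has only inverse-polynomial resolution, while a lattice
instance can involve exponentially fine scales. We bridge the two by storing
each angle together with its successive doublings.

\begin{proposition}[Stable encoding of a lattice]\label{prop:encode}
Let $\cL=\mathbf B\Z^d\subseteq\Z^d$ have full rank, let $q$ be a positive
multiple of $\det\mathbf B$, and let $1\le Q\le q$. One can construct a phase
system with $N\le\operatorname{poly}(d,\log q)$ equations whose right-hand
side $\beta(\bt)$ is linear in a target $\bt$, with
$\|\beta(\bt)\|_\infty\le\|\bt\|_\infty/Q$, such that:
\begin{enumerate}
\item[(a)] Each $\bv\in\cL$ defines a solution $\theta(\bv)$ for the right-hand
side $\beta(\bv)$, and $\theta(0)=0$.
\item[(b)] An assignment with residual $\zeta\le1/(20N^2)$ for $\beta(\bt)$ is,
in every variable, within $5N^2\zeta$ of $\theta(\bv)$ for some $\bv\in\cL$
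with $\|\bv-\bt\|_\infty\le Q$. The class of $\bv$ modulo $q$ is computable in
polynomial time from the assignment alone.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $\mathbf C=q\mathbf B^{-1}$ is integral, and $\bv\in\Z^d$ lies in
$\cL$ exactly when $\mathbf C\bv\equiv0$ modulo $q$. Put
$\ell=\lfloor\log_2q\rfloor$ and $k_0=\lfloor\log_2(q/Q)\rfloor$. For $j\le d$
and $0\le k\le\ell$, introduce variables $x_{j,k}$ with equations
\[
x_{j,k}+x_{j,k}-x_{j,k+1}=0\quad(k<\ell),\qquad
x_{j,k}+x_{j,k}-x_{j,k}=2^kt_j/q\quad(k\le k_0).
\]
Introduce a variable $o$, and impose $x+o-x=0$ for every variable $x$. This
sets $o=0$ and makes the system connected.

The \emph{checks} are the vectors $qe_j$, with $e_j$ the standard basis, and
the vectors $2^k\mathbf C_a$ reduced modulo $q$, for each row $\mathbf C_a$ and
$0\le k\le\ell$. The entries of a check $w$ lie in $[0,q]$, so they have binary
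digits $w_{j,k}$ with $k\le\ell$. Impose $\sum_{j,k}w_{j,k}x_{j,k}=0$ by a
chain of partial-sum variables that starts and ends at $o$ and adds one term in
each equation. For (a), set $o=0$ and $x_{j,k}=2^kv_j/q$, and fill in the
partial sums.

For (b), put $x'_{j,\ell}=x_{j,\ell}$. Going downward in $k$, let $x'_{j,k}$ be
the half of $x'_{j,k+1}$ nearer to $x_{j,k}$. By induction its distance from
$x_{j,k}$ is at most $(\zeta+\zeta)/2=\zeta$. Summing the chain for $qe_j$
shows that $qx'_{j,0}$ is within $2N\zeta$ of an integer $v_j$, defined modulo
$q$. Since $2^k\le q$, each $x_{j,k}$ is within $3N\zeta$ of $2^kv_j/q$.
Summing along the chains again, each partial sum is within $5N^2\zeta$ of its
value for $\bv$. In particular, $\langle w,\bv\rangle/q$ is within
$5N^2\zeta\le1/4$ of an integer for every check $w$.

If $\alpha,2\alpha,\dots,2^K\alpha$ are all within $1/4$ of an integer, then
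each doubling doubles this distance, so $\dist(\alpha,\Z)\le2^{-K}/4$. Taking
$\alpha=\langle\mathbf C_a,\bv\rangle/q$ and $K=\ell$ gives a distance below
$1/q$, which must be zero. Thus $\bv\in\cL$. Taking $\alpha=(v_j-t_j)/q$ and
$K=k_0$ shows that a representative of $\bv$ modulo $q\Z^d\subseteq\cL$
satisfies $|v_j-t_j|\le2^{-k_0}q/4\le Q$.
\end{proof}

\subsection{Hiding the decoding error below the measurement noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}, converse statements]
\emph{Normalization.} We first reduce, in the standard way, to a full-rank
integer instance whose bit length is polynomial in its rank $d$. Project the
target to the span of the lattice, and assume its distance $\Delta$ from the
lattice is positive. Babai's algorithm determines $\Delta$ within a factor
$2^d$. By trying $O(d)$ values and keeping the best answer, we may assume a
radius $R$ with $\Delta\le R\le2\Delta$.

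Take an LLL-reduced basis, whose Gram--Schmidt lengths decrease by at most a
factor $\sqrt2$ at each step \cite{LLL}. While the last length exceeds $2R$,
the last coefficient of a closest vector is forced, and that dimension can be
removed. While the first length is below $R$, project the first vector away.
Restoring those coefficients by rounding costs at most $\sqrt dR$, and this
step never occurs when $\lambda_1>R$. The remaining basis, written in
Gram--Schmidt coordinates in units of $R$, has norm and inverse norm at most
exponential in its rank, which we again call $d$. Reduce the target modulo the
basis, and round the basis and the target's coefficients to $O(d)$ bits. This
changes lattice lengths by at most a factor two, and distances to the target by
a further additive $R$. Finally scale to integers.

After enlarging $R$ by a constant factor, it suffices for (b) to find a lattice
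vector within $\operatorname{poly}(d)R$ of $\bt$, given
$R\ge\max\{1,\dist(\bt,\cL)\}$. For (c) it suffices to find the closest vector
when also $\lambda_1>\operatorname{poly}(d)R$. Bounded ranks are solved
exactly, so assume that $d$ is large.

\emph{Parameters.} Let $q$ be the least multiple of $|\det\mathbf B|$ with
$q\ge2^dR$. For every $Q\in[1,q]$, Propositions~\ref{prop:encode}
and~\ref{prop:state} give $N,n\le n_0$, where $n_0$ is a polynomial in $d$ that
does not depend on $Q$. Put $\eta=\kappa=n_0^{-C_1}$ for a large constant
$C_1$. Let $M=\operatorname{poly}(d)$ bound the number of copies used by the
discovery algorithm with these parameters on at most $n_0$ qubits. Now choose
\[
Q=100\,n_0MR,
\]
which is at most $q$ for large $d$.

Let $\bv^*$ be a closest vector. We can prepare $\psi=\psi_{\beta(\bt)}$, but
not $\psi^*=\psi_{\beta(\bv^*)}$. By Proposition~\ref{prop:state}(a), the trace
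distance between $M$ copies of the two states is at most $\pi MNR/Q\le\pi/100$.
We run the algorithm on $\psi$, with its time bound enforced, and analyze it on
$\psi^*$. Including gate synthesis, this changes probabilities by less than
$1/20$.

\emph{Closest vectors.} The invisible group of $\psi^*$ contains the flip
$u=Z(\theta(\bv^*))J$. The map $z\mapsto zu$ preserves both the law in
Definition~\ref{def:disc} and the discrepancy. On elements of small discrepancy
it exchanges the two alternatives in Proposition~\ref{prop:state}(c). With
probability at least $1/2-2\eta$, the output is therefore within $n^C\eta$ of a
flip whose angles have residual at most $n^C\eta$ for $\beta(\bv^*)$.

Read off one angle for each variable. For large $C_1$,
Proposition~\ref{prop:encode}(b) gives a class in $\cL/q\Z^d$ with a
representative within $Q$ of $\bv^*$ in each coordinate. Its representative
$\bv$ nearest to $\bt$ satisfies
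\[
\|\bv-\bt\|\le\sqrt d\,Q+R=\operatorname{poly}(d)R .
\]
This succeeds with probability at least $1/3$ on $\psi$, and repetition proves
(b).

\emph{Bounded distance.} Suppose $\lambda_1(\cL)>3\sqrt d\,Q$. The vector just
found is then $\bv^*$, and it remains to verify the promises on $\psi^*$. Let
$g$ move its probe vector by $\delta\le n_0^{-C}$. Apply
Proposition~\ref{prop:state}(c), followed by Proposition~\ref{prop:encode}(b)
with target $0$ or $\bv^*$. No other lattice vector lies within $\sqrt d\,Q$ of
either target, so
\[
\dist(g,\{I,u\})\le n_0^C\delta .
\]
Since $G$ has diameter two, the same bound holds for all $\delta$ after
increasing $C$. Thus $H=\{I,u\}$, and the margin is at least $\kappa$ for large
$C_1$. The stabilizer of the full state contains $u$ and is contained in $H$,
so it equals $H$. This proves (c).
\end{proof}

\section{Conclusion}

For on-site qubit rotations, the computational value of a dictionary is exactly
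the ability to decode lattices. Two-body probes produce phase equations on a
signed graph, which a spanning forest solves. Three-body probes can encode an
arbitrary lattice, and no higher fixed locality makes the problem harder. A
margin replaces closest-vector approximation by bounded-distance decoding. If
that problem is hard for quantum computers, then there are efficiently
learnable states whose single spin-flip symmetry is statistically identifiable
and easy to verify, but cannot be found efficiently.

The polynomial bounds here are not optimized, and the exponent in
Lemma~\ref{lem:local} is not explicit. The proof also uses the subgroup
structure of $\SO$. It leaves open the classification for higher local
dimension, and for candidate groups that include site permutations.

\end{document}
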